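# A Coalitional Ekeland Principle and Applications to Group Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bao and Soubeyran used cone pseudo-quasimetrics to find variational traps for a group in which every change needs unanimous consent. We treat groups in which coalitions can act on their own. Each of at most countably many agents has an individual pseudo-quasimetric and a lower semicontinuous payoff that is bounded below. The feasible sets, at most countably many, are memberwise complete: a sequence that is forward Cauchy for one of the finitely many agents concerned has a subsequence converging for all of them. We prove that a blocking rule, given by finite lists of comparisons, has exact traps for all such data if and only if it is solvable on finite sets without costs to change. The feasible sets need not be compact or convex, and limits need not be unique. The proof extends the Brézis–Browder principle to several orders. For coalition formation with finite coalitions, finitely many per agent, both conclusions of Ekeland's principle hold for all such data exactly when the family of coalitions is strongly balanced. If only the vector distance is complete, they hold for all data exactly when the family is laminar.

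**Key words and phrases.** Variational principles, Ordering principles, Pseudo-quasimetric, Variational traps, Core, Stable matching, Group dynamics.

**MSC.** 49J53, 58E30, 91A12, 91B68.

## 1 Introduction

Ekeland's variational principle (EVP) [1] says that completeness can replace compactness in a minimization problem once moving has an arbitrarily small cost. From any starting point, an agent can make a worthwhile change to a position that is not worthwhile to leave. Such a position is a variational trap. Bao and Soubeyran [2] extended EVP to cone pseudo-quasimetric spaces, in order to describe a group whose members have different advantages and different resistances to change.

Their group moves only when all its members agree. Many groups work differently. A worker and a firm can leave their partners, a division can secede, and a majority can overrule a minority. The resulting dominance relation may have cycles, so there is no single order to minimize. We ask for which forms of group decision EVP remains true. Three lines of earlier work bear on this question.

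- i) Abstract, vectorial and asymmetric versions of EVP [2, 3, 4, 5, 6] produce a point that is undominated for one order or domination structure.
- ii) Perturbed and generic minimization [7, 8, 9] gives exact solutions after a small change of the objective. Parametric and vector problems on a complete metric space are treated in [9].
- iii) Cooperative game theory handles cyclic dominance. Its existence theorems use finite sets of alternatives [10, 11, 12], closed sets of attainable utilities [13, 14], or well-ordering conditions [15].

Our main result, Theorem 3.4, joins the first and third lines. Suppose that payoffs are lower semicontinuous and bounded below, and that feasible sets are memberwise complete (Definition 2.2). Then **every blocking rule that is solvable on finite sets has an exact variational trap, however small the costs to change**. No other rule has this property. Blocking rules, defined in Section 2.2, use only ordinal comparisons, finitely many per objection. Under these hypotheses we obtain Ekeland versions of the Gale–Shapley theorem, of Scarf's lemma, and of the theorem that five alternatives suffice to withstand a majority.

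Memberwise completeness is stronger than the completeness of the vector distance used in [2]. Theorem 4.2 measures the difference exactly for coalition formation. Memberwise completeness yields EVP precisely for strongly balanced families, which include two-sided markets and hierarchies. Completeness of the vector distance yields EVP precisely when any two coalitions are nested or disjoint.

Section 2 contains the definitions and two known lemmas. Section 3 proves an ordering principle for several agents and derives the main theorem. Section 4 applies it to group dynamics.

## 2 Basic Definitions and Preliminaries

Throughout, $X$ is a set of positions, $J$ is a set of agents, and $T$ is a set of types. Both $J$ and $T$ are nonempty and at most countable. Each type $\tau$ has a nonempty finite set $S_\tau\subset J$ of agents concerned and a nonempty feasible set $A_\tau\subset X$. Typically, $A_\tau$ consists of the arrangements that the coalition $S_\tau$ can carry out. Payoffs are to be decreased.

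### 2.1 Pseudo-quasimetric spaces and groups

**Definition 2.1. (pseudo-quasimetrics, [2]).** A function $q:X\times X\to[0,\infty)$ is a *pseudo-quasimetric* if $q(x,x)=0$ and $q(x,z)\le q(x,y)+q(y,z)$ for all $x,y,z$. It is a *quasimetric* if, in addition, $q(x,y)=0$ implies $x=y$. A sequence $\{x_k\}$ is *forward Cauchy* if $\sup_{l\ge k}q(x_k,x_l)\to0$. It *converges forward* to $x$ if $q(x_k,x)\to0$.

Given pseudo-quasimetrics $q_j$ and a finite set $S\subset J$, put $q_S=\max_{j\in S}q_j$. This is the scalarization, in the sense of [2], of the cone pseudo-quasimetric $(q_j)_{j\in S}$ with cone $\mathbb R^S_+$.

**Definition 2.2. (metric data).** *Metric data* assign to each agent $j$ a pseudo-quasimetric $q_j$, a ratio $\lambda_j>0$, and a payoff $f_j:X\to\mathbb R$ that is bounded below. We require lower semicontinuity: if $j\in S_\tau$, $x_k,x\in A_\tau$ and $q_{S_\tau}(x_k,x)\to0$, then $f_j(x)\le\liminf_k f_j(x_k)$. The data are called

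- (i) *jointly complete* if, for each $\tau$, every $q_{S_\tau}$-forward Cauchy sequence in $A_\tau$ converges forward for $q_{S_\tau}$ to a point of $A_\tau$;
- (ii) *memberwise complete* if, for each $\tau$ and each $j\in S_\tau$, every $q_j$-forward Cauchy sequence in $A_\tau$ has a subsequence converging forward for $q_{S_\tau}$ to a point of $A_\tau$.

**Example 2.3.** Condition (ii) holds if, on each $A_\tau$, the distances $q_j$, $j\in S_\tau$, are comparable up to constant factors and (i) holds. It also holds if they are complete metrics inducing the same topology.

In the second case there may be no complete metric for that topology lying below all the $q_j$. On $\mathbb N$, for $j=1,2$, let $q_j$ be the path metric in which the edge $\{m,m+1\}$ has length $2^{-m}$ if $m\equiv j\pmod 2$, and length $1$ otherwise. Both metrics are complete and induce the discrete topology. Any metric below both makes $1,2,3,\dots$ a Cauchy sequence.

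**Definition 2.4. (ordered data).** *Ordered data* assign to each agent a preorder $\preceq_j$ on $X$ and a function $f_j:X\to\mathbb R$ that is *monotone*, meaning that $y\preceq_jx$ implies $f_j(y)\le f_j(x)$. Put
$$W_j(x)=\{y\in X\mid y\preceq_jx\},\qquad W_j(Z)=\bigcup_{z\in Z}W_j(z).$$
We say that $y$ *improves on* $x$ for $j$ if $y\preceq_jx$ and $f_j(y)<f_j(x)$. A sequence is *decreasing for* $j$ if $x_{k+1}\preceq_jx_k$ for all $k$.

Metric data are always regarded as ordered data through the worthwhile change relation
$$y\preceq_jx\iff f_j(y)+\lambda_jq_j(x,y)\le f_j(x).\tag{1}$$

### 2.2 Blocking rules

An outcome of a group decision may involve several positions, such as one contract for each couple. It also involves a format, such as the list of couples that are formed.

**Definition 2.5. (blocking rules and traps).** Fix $J$, $T$ and the sets $S_\tau$. A *blocking rule* consists of a nonempty compact space $\Sigma$ of *formats*, a set of *slots* $a$, each with a type $\tau_a$, and a set of *objections*. An objection specifies

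- an open set $O\subset\Sigma$;
- finitely many types $\sigma_1,\dots,\sigma_r$;
- a finite set of *comparisons* $(j,a,b)$, where $a$ is a slot, $j\in S_{\tau_a}$ and $1\le b\le r$.

An *outcome* is a format $\omega$ together with a point $x_a\in A_{\tau_a}$ for each slot. The objection *blocks* this outcome if $\omega\in O$ and there are proposals $y_b\in A_{\sigma_b}$ such that $y_b$ improves on $x_a$ for $j$ in every listed comparison $(j,a,b)$. A *trap* is an outcome that no objection blocks.

**Definition 2.6. (finite solvability).** A rule is *finitely solvable* if the following holds. Take any nonempty finite sets $A_\tau$ and any real functions $u_j$, and let "$y$ improves on $x$ for $j$" mean $u_j(y)<u_j(x)$. Then, for every finite set of objections, some outcome is blocked by none of them.

**Lemma 2.7. (finite approximation).** *Let $S$ be finite, let $P$ be a nonempty set, let $u:P\to\mathbb R^S$ be bounded below, and let $\eta>0$. There is a finite set $Z\subset P$ such that each $y\in P$ has some $z\in Z$ with $u_j(z)\le u_j(y)+\eta$ for all $j\in S$.*

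**Proof.** The integer vectors $(\lfloor u_j(y)/\eta\rfloor)_{j\in S}$, $y\in P$, are bounded below. By Dickson's lemma [16], they have finitely many minimal elements, and each vector lies above one of these. Choose one point of $P$ for each minimal element. □

We also use Scarf's lemma [13] in the hypergraph form of Aharoni and Fleiner [11]. Ties may be broken arbitrarily, and the singletons force equality in the weight constraints.

**Lemma 2.8. (Scarf).** *Let $N$ and $E$ be finite. Give each $e\in E$ a nonempty set $S_e\subset N$ and numbers $u_j(e)$, $j\in S_e$. Suppose that every singleton occurs among the $S_e$. Then there are weights $\delta_e\ge0$ such that:*

- *(a) $\sum_{e:\,j\in S_e}\delta_e=1$ for every $j\in N$;*
- *(b) each $e\in E$ has a member $j\in S_e$ with $u_j(h)\le u_j(e)$ whenever $\delta_h>0$ and $j\in S_h$.*

## 3 Variational Principles for Groups

We first explain why a direct limit argument fails. One can solve the group's problem on larger and larger finite sets, and pass to a limit of the payoff vectors. That limit need not be attained, since the successive solutions need not be decreasing for any agent. We therefore perturb the payoffs beforehand, so that every efficient limit is approached along a sequence that is decreasing for some one agent.

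**Definition 3.1. (common lower limits).** Let $\{x_k\}$ be a sequence in $A_\tau$. A point $x\in A_\tau$ is a *common lower limit* of it if, for every $i\in S_\tau$:

- (L1) $f_i(x)\le\limsup_kf_i(x_k)$;
- (L2) $x\in W_i(z)$ whenever $z\in X$ and $x_k\in W_i(z)$ for all large $k$.

**Theorem 3.2. (an ordering principle for several agents).** *Let ordered data satisfy:*

- **(H1) (boundedness)** *each $f_j$ is bounded below;*
- **(H2) (individual descents have limits)** *for each $\tau$, every sequence in $A_\tau$ that is decreasing for at least one member of $S_\tau$ has a common lower limit.*

*Then, for every $\varepsilon>0$, there are $\preceq_j$-monotone functions $g_j:X\to[0,\varepsilon]$ with the following property. Put $u_j=f_j+g_j$ and $u_\tau=(u_j)_{j\in S_\tau}$, and let $V_\tau$ be the closure of $u_\tau(A_\tau)$ in $[-\infty,+\infty]^{S_\tau}$. Then*
$$\text{for every }\tau\text{ and every }v\in V_\tau\text{ there is }x\in A_\tau\text{ with }u_\tau(x)\le v.\tag{2}$$

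**Proof.** Put $\theta_t=\varepsilon4^{-t}$ for $t\ge1$, so that $\sum_{s>t}\theta_s=\theta_t/3$. We shall choose finite sets $Z_1,Z_2,\dots$ in $X$. Let $\chi_j^t$ be the indicator function of $X\setminus W_j(Z_t)$, and put
$$u_j^t=f_j+\sum_{s\le t}\theta_s\chi_j^s,\qquad g_j=\sum_{s\ge1}\theta_s\chi_j^s .$$
By transitivity, each $\chi_j^t$ is monotone. Hence $g_j$ is monotone, and $0\le g_j\le\varepsilon$.

**(a) Choice of the sets $Z_t$.** Enumerate the rationals as $r_1,r_2,\dots$. We work in stages $k=1,2,\dots$. Each stage is devoted to one type, and each type receives infinitely many stages.

Suppose that stage $k$ is devoted to $\tau$. Let $Y$ be the union of the sets $Z_s$ chosen in earlier stages. Partition $A_\tau$ into nonempty *cells* according to membership in the finitely many sets
$$W_j(z)\quad(j\in S_\tau,\ z\in Y),\qquad\{f_j\le r_l\}\quad(j\in S_\tau,\ l\le k).\tag{3}$$
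This partition stays fixed during the stage, and we treat its cells one after another. Assign to a cell $P$ the next unused index $t$. By Lemma 2.7, choose a finite set $Z_t\subset P$ such that each $y\in P$ has some $z\in Z_t$ with
$$u_j^{t-1}(z)\le u_j^{t-1}(y)+\theta_t/3\quad\text{for all }j\in S_\tau.\tag{4}$$
The stage ends when all its cells have been treated.

**(b) A domination estimate.** Let $P$ and $t$ be as above. Suppose that $y\in P$ lies in none of the sets $W_j(Z_t)$, $j\in S_\tau$, and take $z$ from (4). For $j\in S_\tau$ we have $\chi_j^t(z)=0$ and $\chi_j^t(y)=1$. Therefore
$$u_j(z)\le u_j^{t-1}(z)+\frac{\theta_t}3\le u_j^{t-1}(y)+\frac{2\theta_t}3\le u_j(y)-\frac{\theta_t}3.\tag{5}$$

**(c) A decreasing sequence for one agent.** Fix $\tau$. Every point of the compact set $V_\tau$ lies above a minimal point of $V_\tau$, obtained by minimizing $\sum_j\arctan v_j$ over the points below it. So it suffices to prove (2) for a minimal $v$. By (H1), no coordinate of $v$ is $-\infty$.

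Choose $y_m\in A_\tau$ with $u_\tau(y_m)\to v$. The partitions used in the successive stages devoted to $\tau$ are finite, and each refines the previous one. After passing to a diagonal subsequence, we obtain cells
$$P_1\supset P_2\supset\cdots,$$
one from each of these partitions, such that each $P_n$ contains all but finitely many $y_m$.

Let $t$ be the index assigned to $P_n$. We claim that
$$P_{n+1}\subset W_{j_n}(z_n)\quad\text{for some }j_n\in S_\tau\text{ and }z_n\in Z_t\subset P_n.\tag{6}$$
By (3), each set $W_j(z)$ with $j\in S_\tau$ and $z\in Z_t$ either contains $P_{n+1}$ or is disjoint from it. If (6) fails, then (5) applies to $y_m$ for all large $m$. One point $z\in Z_t$ serves for infinitely many $m$. Passing to the limit gives $u_j(z)<v_j$ for all $j\in S_\tau$, which contradicts the minimality of $v$. This proves (6).

As $S_\tau$ is finite, one agent $j$ satisfies $j_n=j$ for all $n$ in an infinite set $M$. For $n<n'$ in $M$,
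$$z_{n'}\in P_{n'}\subset P_{n+1}\subset W_j(z_n).$$
Thus $\{z_n\}_{n\in M}$ is decreasing for $j$. By (H2), it has a common lower limit $x\in A_\tau$.

**(d) The inequality $u_\tau(x)\le v$.** Fix $i\in S_\tau$. For each $t$, (3) shows that $\chi_i^t$ has a constant value $c_t$ on $P_n$ for large $n$. If $c_t=0$, these cells lie in a single set $W_i(z)$ with $z\in Z_t$. Then (L2) gives $\chi_i^t(x)=0$. Hence $\chi_i^t(x)\le c_t$ for every $t$. Since the series defining $g_i$ converges uniformly,
$$g_i(x)\le c:=\sum_t\theta_tc_t=\lim_mg_i(y_m).$$
It follows that $f_i(y_m)\to v_i-c$. If $r>v_i-c$ is rational, then $f_i(y_m)\le r$ for large $m$. By (3), $P_n\subset\{f_i\le r\}$ for large $n$, and (L1) gives $f_i(x)\le r$. So $f_i(x)\le v_i-c$, an inequality that is trivial if $v_i=+\infty$. We conclude that $u_i(x)\le v_i$. □

**Proposition 3.3. (a sufficient condition for (H2)).** *Memberwise complete metric data satisfy (H2). For jointly complete metric data, every sequence in $A_\tau$ that is decreasing for all members of $S_\tau$ has a common lower limit.*

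**Proof.** If $\{x_k\}$ is decreasing for $j$, then $f_j(x_k)$ converges, and
$$\lambda_jq_j(x_k,x_l)\le f_j(x_k)-f_j(x_l)\quad\text{for }k\le l.$$
So the sequence is $q_j$-forward Cauchy. In both cases of the statement, a subsequence converges forward for $q_{S_\tau}$ to some $x\in A_\tau$. Lower semicontinuity gives (L1). Suppose that $i\in S_\tau$ and $x_k\in W_i(z)$ for large $k$. Along the subsequence,
$$f_i(x)+\lambda_iq_i(z,x)\le\liminf_k\big[f_i(x_k)+\lambda_iq_i(z,x_k)+\lambda_iq_i(x_k,x)\big]\le f_i(z).$$
This is (L2). □

**Theorem 3.4. (EVP for blocking rules).** *For a blocking rule, the following are equivalent:*

- *(a) it is finitely solvable;*
- *(b) it has a trap for all feasible sets and ordered data satisfying (H1) and (H2);*
- *(c) it has a trap for all feasible sets and memberwise complete metric data.*

**Proof.** (a) ⇒ (b). Take the functions $u_j$ from Theorem 3.2. Since $g_j$ is monotone,
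$$y\text{ improves on }x\text{ for }j\implies u_j(y)<u_j(x).\tag{7}$$

Let an index $d$ consist of a finite set of objections and a nonempty finite set $D_\tau\subset A_\tau$ for every $\tau$. These indices are directed by inclusion. Let $\mathcal U$ be an ultrafilter on them containing every tail. By (a), each $d$ has an outcome $(\omega^d,(x_a^d))$, with $x_a^d\in D_{\tau_a}$, that its objections do not block. Here proposals come from the sets $D_\tau$, and comparisons use the functions $u_j$.

By compactness, $\omega^d$ converges along $\mathcal U$ to some $\omega\in\Sigma$. For each slot $a$, the vectors $u_{\tau_a}(x_a^d)$ converge along $\mathcal U$ to some $v^a\in V_{\tau_a}$. Using (2), choose $x_a\in A_{\tau_a}$ with $u_{\tau_a}(x_a)\le v^a$.

Suppose that an objection with open set $O$ blocks $(\omega,(x_a))$ by proposals $y_b$. By (7), each of its comparisons $(j,a,b)$ satisfies
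$$u_j(y_b)<u_j(x_a)\le v_j^a=\lim_{\mathcal U}u_j(x_a^d).$$
There are finitely many proposals and comparisons. Hence, for all $d$ in some member of $\mathcal U$, the index $d$ includes this objection and its proposals, $\omega^d\in O$, and $u_j(y_b)<u_j(x_a^d)$ in every comparison. This contradicts the choice of the outcome for $d$. So $(\omega,(x_a))$ is a trap.

(b) ⇒ (c) follows from Proposition 3.3.

(c) ⇒ (a). Take finite sets $A_\tau$, functions $u_j$, and finitely many objections. Their comparisons involve finitely many agents and positions. Let $f_j=\arctan u_j$, and let every $q_j$ be the $0$–$1$ metric. Choose $\lambda_j=\lambda>0$ below every positive difference $f_j(x)-f_j(y)$ among those agents and positions. These data are memberwise complete. In the comparisons concerned, improvement is equivalent to $u_j(y)<u_j(x)$. A trap therefore provides the required outcome. □

When the vector distance separates points, the completeness assumption is necessary in the following sense.

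**Proposition 3.5. (necessity of memberwise completeness).** *Suppose that $q_{S_\tau}$ is a quasimetric on $A_\tau$ and that Definition 2.2(ii) fails for $\tau$ and $j$. Then there are a nonempty set $A\subset A_\tau$, closed under forward limits in $A_\tau$, and a bounded lower semicontinuous payoff $f_j$ on $A$, such that every point of $A$ can be improved on for $j$ within $A$. Thus the finitely solvable rule "agent $j$ decides alone" has no trap on $A$.*

**Proof.** Take a $q_j$-forward Cauchy sequence with no $q_{S_\tau}$-forward convergent subsequence in $A_\tau$. Passing to a subsequence, we may assume that its terms are distinct and that $\lambda_jq_j(x_k,x_{k+1})\le2^{-k-1}$. Let $A$ be its range.

A sequence in $A$ that converges forward to a point of $A_\tau$ takes finitely many values. Since $q_{S_\tau}$ is a quasimetric, it is eventually equal to its limit. So $A$ is closed, and every function on $A$ is lower semicontinuous. With $f_j(x_k)=2^{-k}$, the point $x_{k+1}$ improves on $x_k$. □

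**Remark 3.6.** (a) For one agent, a common lower limit of a decreasing sequence is simply a lower bound. Applied on $W_j(x_0)$, Theorem 3.4 becomes the Brézis–Browder principle [3]: *if $f_j$ is monotone and bounded below, and decreasing sequences have lower bounds, then some $x\preceq_jx_0$ satisfies $f_j(y)=f_j(x)$ for all $y\preceq_jx$.*

(b) Rapidly decreasing series of penalties go back to Borwein and Preiss [7]; see also [8, 9]. The compactness step in Theorem 3.4 is standard, and [17] uses logical compactness to pass from finite to infinite markets. The new step is the treatment of each cell separately in Theorem 3.2. It forces $z_n\in P_n$ in (6), and so produces a decreasing sequence without a common distance, symmetry, or uniqueness of limits.

(c) Replacing $q_j$ by $\min\{q_j,\varepsilon/\lambda_j\}$ preserves the hypotheses. Hence the trap in Theorem 3.4(c) can also be made immune to objections that gain at least $\varepsilon$ in every comparison, whatever their original costs.

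## 4 Applications to Group Dynamics

### 4.1 Worthwhile formation of coalitions

A *coalition family* is a family $\mathcal S$ of nonempty finite subsets of $J$ that contains all singletons and in which each agent belongs to finitely many sets. We take the coalitions as types, so that $A_S$ is the set of arrangements available to $S$. An *organization* is a partition $\pi\subset\mathcal S$ of $J$, with an arrangement $x_S\in A_S$ for each block $S$. The position $x^j$ of agent $j$ is the arrangement of the block containing $j$.

We say that *coalitional EVP holds* for given metric data if, for all initial positions $x_0^j\in A_{\{j\}}$, there is an organization such that:

- **(i)** $f_j(x^j)+\lambda_jq_j(x_0^j,x^j)\le f_j(x_0^j)$ for every $j\in J$;
- **(ii)** for every $C\in\mathcal S$ and every $y\in A_C$, some $j\in C$ satisfies either
$$f_j(y)+\lambda_jq_j(x^j,y)>f_j(x^j),$$
or both $q_j(x^j,y)=0$ and $f_j(y)=f_j(x^j)$.

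By (i), the organization is worthwhile for every agent to reach. Condition (ii) says that no coalition has an arrangement improving on the positions of all its members. For a single agent on a metric space, these are the two conclusions of EVP.

**Definition 4.1. (balanced and laminar families).** A finite family $\mathcal B$ is *balanced* if there are weights $\delta_S>0$, $S\in\mathcal B$, with $\sum_{S\ni j}\delta_S=1$ for every $j\in\bigcup\mathcal B$. Following [14, 18], we call $\mathcal S$ *strongly balanced* if every finite balanced $\mathcal B\subset\mathcal S$ contains a partition of $\bigcup\mathcal B$. We call $\mathcal S$ *laminar* if any two of its members are nested or disjoint.

The singletons and edges of a bipartite graph form a strongly balanced family. So do the connected sets of a finite tree [14, 18]. These families describe two-sided markets and hierarchies. Kaneko and Wooders [14] identified strong balancedness as the condition for nonempty cores in partitioning games with closed utility sets. The next theorem uses their combinatorial idea.

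**Theorem 4.2. (coalitional EVP).** *Let $\mathcal S$ be a coalition family.*

- *(A) Coalitional EVP holds for all feasible sets and memberwise complete metric data if and only if $\mathcal S$ is strongly balanced.*
- *(B) Coalitional EVP holds for all feasible sets and jointly complete metric data if and only if $\mathcal S$ is laminar.*

**Proof.** *Sufficiency in (A).* Put
$$A_S'=A_S\cap\bigcap_{j\in S}W_j(x_0^j),$$
and discard the coalitions for which this set is empty. The singletons remain, and the remaining family is strongly balanced. By Proposition 3.3 and (L2), the sets $A'_S$ satisfy (H2).

Define a rule whose formats are the partitions of $J$ into remaining coalitions. Recording the block of each agent identifies them with a nonempty closed subset of a product of finite sets, so they form a compact space. There is one slot for each coalition. For each coalition $C$ and each choice of coalitions $B_j\ni j$, $j\in C$, there is one objection. Its open set consists of the partitions having all these $B_j$ as blocks. It has one proposal, of type $C$, and the comparisons $(j,B_j,1)$, $j\in C$.

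To check finite solvability, take finite feasible sets, functions $u_j$, and finitely many objections. Let $N\subset J$ be a finite set containing their coalitions $C$. Apply Lemma 2.8 to all pairs $(S,x)$ with $S\subset N$ a coalition and $x$ feasible for $S$. The coalitions carrying positive weight form a balanced family, which contains a partition of $N$. Give each block an arrangement of positive weight. Leave the agents outside $N$ single, and fill the other slots arbitrarily. By Lemma 2.8(b), none of the chosen objections blocks this outcome.

Theorem 3.4 now gives a trap, which satisfies (i). If some $y\in A_C$ improved on $x^j$ for all $j\in C$, transitivity would give $y\in A'_C$. Then $C$ would not have been discarded, and it would block the trap. Hence (ii) holds.

*Necessity in (A).* Let $\mathcal B\subset\mathcal S$ be balanced with weights $\delta_S$, and suppose that it contains no partition of $N=\bigcup\mathcal B$. Put $n=|N|$. Let $X$ consist of the vectors $p\in[0,n]^N$ whose coordinates are multiples of $1/n$. Define
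$$A_S=\Big\{p\in X\ \Big|\ \sum_{j\in S}p_j\le|S|\Big\}\quad(S\in\mathcal B),\qquad A_S=\{0\}\quad(S\notin\mathcal B).$$
Let $f_j(p)=-p_j$ for $j\in N$, and $f_j=0$ otherwise. Use the $0$–$1$ metric and $\lambda_j=1/(2n)$. These data are memberwise complete.

Given an organization, put $p_j=-f_j(x^j)$. Its blocks from $\mathcal B$ do not cover $N$, so $\sum_{j\in N}p_j\le n-1$. Consequently,
$$\sum_{S\in\mathcal B}\delta_S\sum_{j\in S}\Big(p_j+\frac1n\Big)=\sum_{j\in N}p_j+1\le n=\sum_{S\in\mathcal B}\delta_S|S|.$$
Some $S\in\mathcal B$ can therefore give $p_j+1/n$ to each of its members. Each gain exceeds the cost to change, and (ii) fails.

*Sufficiency in (B).* By induction on $|S|$, we construct an organization of each $S\in\mathcal S$ that satisfies (i) for $j\in S$ and (ii) for $C\subset S$.

If $S=\{j\}$, start from $x_0^j$. Otherwise, the maximal coalitions properly contained in $S$ partition $S$, and we start from the union of their organizations. Denote the starting positions by $p^j$, and put
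$$B=A_S\cap\bigcap_{j\in S}W_j(p^j).$$
If $B$ is empty, the starting organization has the required properties.

If $B$ is nonempty, order it by the intersection of the preorders $\preceq_j$, $j\in S$. By Proposition 3.3 and (L2), decreasing sequences have lower bounds in $B$. The Brézis–Browder principle, applied to $\sum_{j\in S}f_j$, gives $x\in B$ on which no point of $A_S$ improves for all members of $S$. Take the single block $S$ with arrangement $x$. Condition (i) holds by transitivity. An improvement on $x$ for $j$ is also an improvement on $p^j$, so (ii) remains true for the smaller coalitions.

Finally, the maximal members of $\mathcal S$ partition $J$, and every coalition lies in one of them. The union of their organizations satisfies (i) and (ii).

*Necessity in (B).* Suppose that $S,C\in\mathcal S$ intersect and neither contains the other. Let $X=\{0,1,2,\dots\}$. Let $A_S$ consist of $0$ and the odd numbers, let $A_C$ consist of the even numbers, and let all other feasible sets be $\{0\}$. For $j\in S\cap C$, put
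$$f_j(k)=2^{-k},\qquad q_j(k,l)=|2^{-k}-2^{-l}|.$$
Every other agent has the $0$–$1$ metric, payoff $1$ at $0$, and payoff $0$ elsewhere. Take all $\lambda_j=1/2$. Both $q_S$ and $q_C$ are the $0$–$1$ metric, so the payoffs are lower semicontinuous and the data are jointly complete.

If all agents are at $0$, then $1\in A_S$ is an improvement for all members of $S$. In any other organization, exactly one of $S$ and $C$ is a block, it holds some $k\ge1$, and all agents outside it are at $0$. Then $k+1$ is feasible for the other coalition and is an improvement for all its members. So (ii) always fails. □

### 4.2 Overlapping coalitions and majority decisions

For an arbitrary coalition family, a trap exists if agents may divide their time among coalitions. The next result contains both Scarf's lemma and the existence of Ekeland points.

**Corollary 4.3. (a Scarf–Ekeland principle).** *Let $J$ be finite, let $\mathcal S$ be any coalition family, and take memberwise complete metric data. There are finitely many coalitions $S_a\in\mathcal S$, arrangements $x_a\in A_{S_a}$ and weights $\delta_a>0$ such that:*

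- *(a) $\sum_{a:\,j\in S_a}\delta_a=1$ for every $j\in J$;*
- *(b) for every $C\in\mathcal S$ and $y\in A_C$, there is a member $j\in C$ for whom $y$ improves on none of the $x_a$ with $j\in S_a$.*

**Proof.** Use $|J|$ slots of each type. The formats are the nonnegative weights on the slots that satisfy (a), and they form a nonempty compact polytope. For each $C$ and each choice of slots $a(j)$ with $j\in S_{a(j)}$, $j\in C$, introduce an objection. It has one proposal of type $C$, the comparisons $(j,a(j),1)$, and the open set where all $\delta_{a(j)}$ are positive.

By Carathéodory's theorem for cones, the support of the weights in Lemma 2.8 can be shrunk to at most $|J|$ elements. Shrinking the support preserves Lemma 2.8(b). So the rule is finitely solvable. Apply Theorem 3.4 and delete the slots of weight zero. □

Under majority rule, Condorcet's paradox rules out a trap consisting of one position when costs are small. Five positions always suffice.

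**Corollary 4.4. (majority traps).** *Let the agents have weights $w_j\ge0$ with $\sum_jw_j=1$. Take memberwise complete metric data in which every nonempty finite $S\subset J$ is a type, with $A_S=X$. There are $x_1,\dots,x_5\in X$ such that, for every $y\in X$, the agents for whom $y$ improves on all five positions have total weight less than $1/2$.*

**Proof.** Song, Nguyen and Lin [12, Theorem 1] proved the following for every finite election with strict rankings, every $k\ge1$ and every $\beta\in[0,1]$. There is a set of at most $k$ candidates such that no candidate is preferred to all of them by more than a fraction $\beta+(1-\beta)^k$ of the voters. For $k=5$ and $\beta=1/3$, this fraction is $113/243$.

Choose rational probability weights $w'$, supported on a finite set $S$, with $\sum_j|w_j-w'_j|<1/50$. Consider the rule with one format and five slots of type $S$. For each $C\subset S$ with $w'(C)>113/243$, it has an objection comparing one proposal with all five slots for all members of $C$.

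After replicating voters and breaking ties, the quoted theorem shows that this rule is finitely solvable. Theorem 3.4 gives a trap. For every $y$, the weight in question is then at most $113/243+1/50<1/2$. □

## 5 Conclusions

For memberwise complete data with lower semicontinuous payoffs bounded below, the validity of EVP for a blocking rule is decided on finite sets. Every existence theorem that can be put in the form of Definition 2.6 therefore has an exact variational counterpart, with arbitrarily small individual resistances to change. For coalition formation, completeness of the vector distance alone suffices only when coalitions never partially overlap.

Our argument needs each type to concern finitely many agents, and each agent's order to carry a real monotone function. We do not know whether the second requirement can be replaced by a condition on arbitrary chains, as in Zorn's lemma. Majority decisions in an atomless population are also left open.
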